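# A Spatial Branch-and-Bound Algorithm with an Almost Polynomial, Dimension-Free Node Bound for Quadratic Programs of Bounded Lagrangian Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies quadratic programs over a polytope with arbitrarily many nonconvex quadratic constraints, scaled to have bounded quadratic forms on a box containing the polytope. We assume that every nonnegative combination of the objective and constraint matrices has at most $r$ negative eigenvalues. The negative eigenvectors may vary with the combination and span the whole space. For every fixed $r$ and $\delta>0$, we give a spatial branch-and-bound algorithm that finds an $\varepsilon$-feasible, $\varepsilon$-optimal solution, or proves infeasibility, within $\exp(O(\ln^{1+\delta}(1/\varepsilon)))$ nodes. This bound depends on neither the number of variables nor the number of constraints. For $r=1$ it is polynomial in $1/\varepsilon$. The algorithm uses the semidefinite programming (SDP) relaxation with secant cuts, and it finds its branching directions by solving $O(\varepsilon^{-2})$ convex problems per node.

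## 1. Introduction

We consider the quadratically constrained quadratic program

$$
\begin{aligned}
\min\quad & f_0(x)\\
\text{s.t.}\quad & f_i(x)\le 0,\quad i=1,\dots,m,\\
& x\in\Omega,
\end{aligned}\tag{1}
$$

where $f_i(x)=x^TQ_ix+q_i^Tx+c_i$, each $Q_i\in\mathbb R^{n\times n}$ is symmetric, and $\Omega$ is a polytope given by linear inequalities. To give the tolerance a meaning, we scale the data so that

$$
\Omega\subseteq[-1,1]^n,\qquad |f_0(x)|\le1\ \text{ and }\ |x^TQ_ix|\le\tfrac14\ \text{ on }[-1,1]^n\quad(i=0,\dots,m).\tag{2}
$$

As in [1], a point $x\in\Omega$ is *$\varepsilon$-feasible* if it violates no quadratic constraint by more than $\varepsilon$. It is *$\varepsilon$-optimal* if, in addition, $f_0(x)$ exceeds the optimal value by at most $\varepsilon$.

Quadratic programming is NP-hard even with a single negative eigenvalue [2], but few negative eigenvalues make approximation possible. Vavasis [3] showed this for linear constraints. Luo et al. [4] treated convex quadratic constraints, and Del Pia [5] treated integer variables. Zhou [1] considered a convex objective and one nonconvex constraint with $r$ negative eigenvalues. Using simultaneous diagonalization, that paper obtains a branch-and-bound algorithm with $O(\varepsilon^{-r/2})$ nodes.

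Such bounds come from subdividing a fixed subspace that contains all the nonconvexity. With many nonconvex constraints, one can branch on the negative eigenvectors of all of them [6], but the exponent then grows with their total number. The question is which measure of nonconvexity should replace $r$ in this setting. We show that the following one suffices.

**Definition 1.** The *Lagrangian index* of (1) is the largest number of negative eigenvalues of $\sum_{i=0}^m\lambda_iQ_i$ over all $\lambda\ge0$.

Index zero means that (1) is convex, and for the problem of [1] the index is the number $r$ used there. Agrachev and Lerario [7] use the inertia of such combinations to compute the homology of sets defined by quadratic inequalities. A small index does not confine the nonconvexity to a small subspace. Section 5 gives problems of index one that remain nonconvex unless at least $n/2$ linear functions of $x$ are fixed. We know of no published node bound for this class that is independent of $n$ and $m$.

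This paper makes two contributions, both under the scaling (2).

1. For each fixed bound $r$ on the Lagrangian index and each $\delta>0$, problem (1) is solved to tolerance $\varepsilon$ with at most $\exp(C\ln^{1+\delta}(1/\varepsilon))$ nodes, where $C$ depends only on $r$ and $\delta$.
2. For index one, $\varepsilon^{-C}$ nodes suffice, where $C$ is an absolute constant.

As in [1], convex subproblems and matrix factorizations are assumed to be solved exactly. Our constants are very large, and for one nonconvex constraint the bound of [1] is better.

We borrow secant cuts and simultaneous diagonalization from [1]. We also use a conditional gradient iteration [8] and an energy increment argument of the kind found in [9, 10]. The new ingredients are a bound on "chains" of aggregated constraints and a recursive scheme that turns this bound into an almost linear bound on the depth of the tree.

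Section 2 introduces the relaxation, the branching step and chains. Section 3 constructs aggregated constraints. Section 4 presents and analyzes the algorithm, Section 5 gives examples, and Section 6 concludes.

*Notations.* We write $A\cdot B=\operatorname{trace}(A^TB)$, $Q[u,v]=u^TQv$ and $Q[u]=Q[u,u]$. The trace norm is $\|\cdot\|_{\rm tr}$, and $\mathcal Q=\operatorname{conv}\{Q_0,\dots,Q_m\}$. A matrix $N$ is a *majorant* of $Q$ if $-N\preceq Q\preceq N$. In that case $Q[u,v]^2\le N[u]N[v]$. Throughout, $r\ge1$ is an upper bound on the Lagrangian index, and

$$
0<\varepsilon\le\tfrac13,\qquad \Lambda=\ln(1/\varepsilon),\qquad \sigma_0=64(r+1)^4.
$$

## 2. A Simultaneous Diagonalization-Based Branching Step

Until Corollary 1 we treat the feasibility system

$$
x\in\Omega,\qquad f_i(x)\le0,\quad i=0,\dots,m.\tag{3}
$$

Its SDP relaxation $R_0$ consists of the pairs $Y=(x,X)$ with

$$
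x\in\Omega,\qquad X\succeq xx^T,\qquad X_{jj}\le1\ \text{ for all }j,\qquad Q_i\cdot X+q_i^Tx+c_i\le0\ \text{ for all }i.
$$

A branching restriction $l\le w^Tx\le u$ is imposed through the secant cut

$$
w^TXw\le(l+u)w^Tx-lu.\tag{4}
$$

We always follow one path of the tree and write $R_t$ for the relaxation at depth $t$. The sets $R_0\supseteq R_1\supseteq\cdots$ are compact and convex. A path ends as soon as its relaxation is empty.

For $Y=(x,X)$ and $z\in\mathbb R^n$, put

$$
S(Y)=X-xx^T,\qquad M(Y,z)=S(Y)+(x-z)(x-z)^T.
$$

The matrix $M(Y,z)$ is affine in $Y$. Every $Y\in R_0$ satisfies

$$
f_i(x)\le-Q_i\cdot S(Y).\tag{5}
$$

For $N\succeq0$ and symmetric $Q$, define

$$
\|N\|_t=\max_{Y\in R_t}N\cdot S(Y),\qquad \beta_t(Q)=\inf\{\|N\|_t: N\text{ is a majorant of }Q\},
$$

and let $D_t=\{d: dd^T\preceq S(Y)\text{ for some }Y\in R_t\}$. All three are nonincreasing in $t$. Clearly $N[d]\le\|N\|_t$ for $d\in D_t$, and $|Q\cdot S(Y)|\le\beta_t(Q)$ for $Y\in R_t$.

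**Lemma 1.**

*(i) If $Y=(x,X)$ and $Y'=(x',X')$ lie in $R_t$, then $(x-x')/2\in D_t$, and $N\cdot M(Y,x')\le4\|N\|_t$ for all $N\succeq0$.*

*(ii) We have $\beta_t(Q)=\max_{Y\in R_t}\|S(Y)^{1/2}QS(Y)^{1/2}\|_{\rm tr}$. If $Q\in\mathcal Q$, then $\beta_t(Q)\le1$.*

*(iii) If $Q$ has at most $r$ negative eigenvalues and $N'$ is a majorant of $Q$, then $Q$ has a majorant $N=Q+2B\preceq N'$ with $B\succeq0$ and $\operatorname{rank}B\le r$.*

We call a majorant of the form in (iii) *reduced*.

*Proof.* (i) Both claims follow from

$$
S\big(\tfrac12(Y+Y')\big)=\tfrac12S(Y)+\tfrac12S(Y')+\tfrac14(x-x')(x-x')^T.
$$

(ii) For $S\succeq0$, every majorant satisfies $N\cdot S\ge\|S^{1/2}QS^{1/2}\|_{\rm tr}$. The majorants $T^{-1}|TQT|T^{-1}$, with $T=(S+\eta I)^{1/2}$ and $\eta\downarrow0$, approach equality. Since $N\cdot S(Y)$ is linear in $N$ and concave in $Y$, the minimax theorem gives the formula.

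The trace norm equals $Q\cdot(S^{1/2}US^{1/2})$ for some orthogonal $U$. As $S_{jj}\le1$, it has the form $\sum_{j,k}Q_{jk}\langle u_j,v_k\rangle$ with vectors of norm at most one. By Grothendieck's inequality, whose constant is less than $2$ [11], this sum is at most $2\max_{x,y\in[-1,1]^n}Q[x,y]$. For $Q\in\mathcal Q$, (2) gives $Q[x,y]=Q[\frac{x+y}2]-Q[\frac{x-y}2]\le\frac12$.

(iii) The matrices $(N'+Q)/2$ and $(N'-Q)/2$ are positive semidefinite, so one congruence diagonalizes both [12]. Let their diagonal entries be $a_j$ and $b_j$. In these coordinates take $N=\operatorname{diag}(|a_j-b_j|)$ and $B=\operatorname{diag}(\max\{b_j-a_j,0\})$. The rank bound follows from the law of inertia. $\square$

By (ii), $\beta_t(Q)$ is the value of the SDP $\max\{Q\cdot Z: Y\in R_t,\ -S(Y)\preceq Z\preceq S(Y)\}$. Finding a nearly optimal majorant is its Lagrangian dual.

The *cost* of a branching with $k$ children is $\ln\max\{2,k\}$. By induction, a tree in which every path has total cost at most $T$ has at most $2e^T-1$ nodes. All our branchings are of the following kind.

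**Lemma 2.** *Let $B\succeq0$ have rank at most $r$, let $\|B\|_t\le b$, and let $\theta>0$. There is a branching $\mathrm{Split}(B,\theta)$ with at most $(1+\sqrt{rb/\theta})^r$ children that loses no solution of (3) and gives $\|B\|_{t+1}\le\theta$ in each nonempty child.*

*Proof.* Write $B$ as a sum of at most $r$ matrices $ww^T$. By Lemma 1(i), each $w^Tx$ ranges over an interval of length at most $2\sqrt b$ on $R_t$. Cover it by intervals $[l,u]$ of length $2\sqrt{\theta/r}$, and create one child for each choice of intervals. The cut (4) gives

$$
w^TS(Y)w\le(w^Tx-l)(u-w^Tx)\le\theta/r.
$$

Every point $(x,xx^T)\in R_t$ remains in some child. $\square$

**Definition 2.** Let $\sigma\ge\sigma_0$. A *$\sigma$-chain of length $k$* is a sequence $(G_j,N_j,d_j)$, $j=1,\dots,k$, in which $G_j$ is a nonnegative combination of $Q_0,\dots,Q_m$, $N_j$ is a majorant of $G_j$, and

$$
G_j[d_j]=-1,\qquad N_j[d_i]\le\sigma\ \ (i\le j),\qquad N_j[d_i]\le\sigma^{-(3r+3)}\ \ (i>j).
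$$

**Lemma 3.** *Every $\sigma$-chain has length at most $r$.*

*Proof.* Suppose there is one of length $r+1$. Put $G=\sum_j\sigma^{-3j}G_j$ and $v_i=\sigma^{3i/2}d_i$. The number $\sigma^{-3j}N_j[v_i]$ is at most $\sigma$ if $i=j$, and at most $\sigma^{-2}$ otherwise. Hence

$$
\sigma^{-3j}\,|G_j[v_i,v_l]|\le\sigma^{-1/2}\quad\text{unless } i=l=j,
$$

while $\sigma^{-3j}G_j[v_j]=-1$. The matrix $(G[v_i,v_l])_{i,l}$ therefore differs from $-I$ by at most $(r+1)^2\sigma^{-1/2}\le1/8$ in spectral norm. So $G$ has at least $r+1$ negative eigenvalues, a contradiction. $\square$

## 3. Finding Aggregated Constraints

We measure progress by aggregated matrices that have strong negative curvature at an earlier node and are small at the current node. The next definition lets several earlier nodes compete for this role.

**Definition 3.** A *request* $\mathcal C$ is a finite list of entries $(s,p)$, where $s$ is a depth already reached and $p\in(0,1]$ is a weight. At least one weight must equal $1$. Put

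$$
\|Q\|_{\mathcal C}=\max_{(s,p)\in\mathcal C}p\,\beta_s(Q).
$$

A *$\Gamma$-answer* to $\mathcal C$ at depth $t$ consists of $Q\in\mathcal Q$, an entry $(s,p)\in\mathcal C$ and a vector $d\in D_s$ such that

$$
p\,\beta_s(Q)=\|Q\|_{\mathcal C},\qquad Q[d]\le-\frac{\beta_s(Q)}{16r},\tag{6}
$$

$$
\max\{\varepsilon,\beta_t(Q)\}\le\|Q\|_{\mathcal C}/\Gamma.\tag{7}
$$

The entry of weight one ensures that $\beta_t(Q)\le\|Q\|_{\mathcal C}$ at the current depth $t$. By Lemma 1(ii) and (7),

$$
\text{a }\Gamma\text{-answer can exist only if }\Gamma\le1/\varepsilon.\tag{8}
$$

**Lemma 4.** *Let $\mathcal C$ be a request at depth $t$, let $Y_0=(z,Z)\in R_t$, and let $0<\tau\le1/68$. By solving $O(\varepsilon^{-1}\Lambda+|\mathcal C|)$ convex problems, one finds either an $\varepsilon$-feasible point of (3) or a matrix $Q\in\mathcal Q$ with $\nu:=\|Q\|_{\mathcal C}>0$ for which one of the following holds.*

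*(A) There is $d$ with $dd^T\preceq S(Y_0)$ and $Q[d]\le-\tau^2\nu/r$.*

*(B) We have $\varepsilon\le10\tau^2\nu$ and $Q\cdot M(Y,z)\le17\tau\nu$ for all $Y\in R_t$. Moreover, (6) holds for some entry $(s,p)$ and some $d\in D_s$.*

*Proof.* Let

$$
K=\operatorname{conv}\{Y_0+\tau p(Y-Y_0): (s,p)\in\mathcal C,\ Y\in R_s\}\subseteq R_0,
$$

and let $\varphi(Y)=\max_i(-Q_i\cdot S(Y))\le1$. Start from $Y'=Y_0$. Given $Y'=(x',X')\in K$, stop if $\varphi(Y')\le\varepsilon$, since $x'$ is then $\varepsilon$-feasible by (5). Otherwise solve

$$
\min_{Y''\in K}\ \max_i\ \big(-Q_i\cdot M(Y'',x')\big).\tag{9}
$$

If the value is below $\varepsilon/2$, replace $Y'$ by $Y_\theta=(1-\theta)Y'+\theta Y''$, where $Y''$ is a minimizer and $\theta=\varepsilon/16$. Since $S(Y_\theta)=M(Y_\theta,x')-\theta^2(x''-x')(x''-x')^T$, Lemma 1 gives

$$
\varphi(Y_\theta)\le(1-\theta)\varphi(Y')+\theta\varepsilon/2+4\theta^2=(1-\theta)\varphi(Y')+\tfrac34\theta\varepsilon.
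$$

Thus, within $O(\varepsilon^{-1}\Lambda)$ steps, we find an $\varepsilon$-feasible point or (9) has value at least $\varepsilon/2$. In the latter case the minimax theorem provides $Q\in\mathcal Q$ with

$$
Q\cdot M(Y'',x')\le-\varepsilon/2\qquad\text{for all }Y''\in K.\tag{10}
$$

Consider entries $(s,p)$ and $(\bar s,\bar p)$, and points $Y\in R_s$ and $\bar Y\in R_{\bar s}$. By Lemma 1(i),

$$
p\bar p\,|Q[x-z,\bar x-z]|\le4p\bar p\,\beta_{\min\{s,\bar s\}}(Q)\le4\nu.
$$

The vector $h=x'-z$ is a convex combination of vectors $\tau\bar p(\bar x-z)$. Hence

$$
|Q[h]|\le4\tau^2\nu,\qquad p\,|Q[x-z,h]|\le4\tau\nu.\tag{11}
$$

Put $v=-Q\cdot M(Y_0,x')$. By (10) and (11),

$$
\varepsilon/2\le v\le-Q\cdot S(Y_0)+4\tau^2\nu.
$$

In particular $\nu>0$, because $|Q\cdot S(Y_0)|\le\nu$.

Suppose that $-Q\cdot S(Y_0)>\tau^2\nu$. The matrix $S(Y_0)^{1/2}QS(Y_0)^{1/2}$ has at most $r$ negative eigenvalues, so its smallest one is below $-\tau^2\nu/r$. Multiplying a corresponding unit eigenvector by $S(Y_0)^{1/2}$ gives (A).

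Otherwise $v\le5\tau^2\nu$, and so $\varepsilon\le10\tau^2\nu$. For an entry $(s,p)$ and $Y\in R_s$, apply (10) to $Y_0+\tau p(Y-Y_0)$ to get $p\,Q\cdot M(Y,x')\le v/\tau$. Since

$$
Q\cdot M(Y,z)=Q\cdot M(Y,x')+2Q[x-z,h]-Q[h],
$$

the bounds (11) yield

$$
p\,Q\cdot M(Y,z)\le17\tau\nu.\tag{12}
$$

An entry of weight one gives the inequality on $R_t$ claimed in (B).

Finally, take an entry $(s,p)$ attaining $\nu$. Write $\beta=\beta_s(Q)$, and let $Y\in R_s$ attain the maximum in Lemma 1(ii). By (12), $Q\cdot S(Y)+Q[x-z]\le\beta/4$. If $Q[x-z]\le-\beta/4$, then $d=(x-z)/2$ satisfies (6). If not, $S(Y)^{1/2}QS(Y)^{1/2}$ has trace at most $\beta/2$ and trace norm $\beta$. Its smallest eigenvalue is then at most $-\beta/(4r)$, and an eigenvector gives $d$ as before. $\square$

The next lemma answers any request at a cost that does not depend on $n$, $m$, $\varepsilon$ or the request.

**Lemma 5.** *For each $\Gamma\ge\sigma_0$ there are a constant $c(r,\Gamma)$ and a branching procedure with the following property. Started at a node with a request $\mathcal C$, it spends cost at most $c(r,\Gamma)$ on each path. Each path ends with an empty relaxation, an $\varepsilon$-feasible point, or a $\Gamma$-answer to $\mathcal C$.*

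*Proof.* Let $t_0$ be the starting depth, fix a point $(z_0,Z_0)\in R_{t_0}$, and set

$$
\tau=\frac1{100\Gamma},\qquad \sigma=\frac{2r}{\tau^2},\qquad \rho=4r\sigma,\qquad \eta=\frac{\sigma^{-(3r+3)}}{4\rho}.
$$

We maintain a $\sigma$-chain, initially empty, with $d_j\in D_{t_0}$ and $\|N_j\|_{t_0}\le\sigma$ for all $j$. Put $H=\sum_jN_j$ and

$$
\Psi(Y)=\big(H^{1/2}(x-z_0),\ H^{1/2}M(Y,z_0)H^{1/2}\big),
$$

with the Euclidean norm on the first component and the Frobenius norm on the second. The map $\Psi$ is affine. By Lemmas 1(i) and 3, both components have norm at most $\rho$ on $R_{t_0}$.

The *energy* of a node is the minimum of $\|\Psi\|^2$ over its relaxation, and a minimizer is a *center*. The energy lies in $[0,2\rho^2]$. If $Y$ is a center of a node and $Y'$ is a center of a descendant, convexity gives

$$
\|\Psi(Y')-\Psi(Y)\|^2\le\|\Psi(Y')\|^2-\|\Psi(Y)\|^2.\tag{13}
$$

The procedure runs in rounds. A round applies Lemma 4 to a center $Y_1=(x_1,X_1)$ of the current node. Within the round, rescale the resulting $Q$ so that $\|Q\|_{\mathcal C}=1$, and choose a reduced majorant $N=Q+2B$ with $\|N\|_{t_0}\le2$. We show that a round which does not end the path either raises the energy by more than $\eta^2$ or produces

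$$
d\in D_{t_0}\quad\text{with}\quad Q[d]\le-\tau^2/r,\qquad H[d]\le\sigma^{-(3r+3)}.\tag{14}
$$

*Case (A).* Take $d$ from Lemma 4. If $H[d]=0$, then (14) holds. Otherwise put $w=Hd/\sqrt{H[d]}$, which is $H^{1/2}$ times a unit vector. Then $\|ww^T\|_{t_0}\le r\sigma$. Apply $\mathrm{Split}(ww^T,\eta)$, and let $Y_2$ be a center of the child. If the energy rises by at most $\eta^2$, then (13) shows that $H^{1/2}(S(Y_1)-S(Y_2))H^{1/2}$ has norm at most $3\rho\eta$. Therefore

$$
H[d]=(w^Td)^2\le w^TS(Y_1)w\le\eta+3\rho\eta\le\sigma^{-(3r+3)},
$$

and (14) holds.

*Case (B).* Apply $\mathrm{Split}(B,\tau)$, let $Y_2$ be a center of the child, and put $u=x_2-x_1$. Since $Q\cdot M(Y_2,x_1)\le17\tau$ and $Q\succeq-B$,

$$
Q[u]\le18\tau.\tag{15}
$$

The matrix $B'=(Qu)(Qu)^T$ satisfies $B'\preceq N[u]N$, so $\|B'\|_{t_0}\le16$. Apply $\mathrm{Split}(B',\tau^2/4)$, let $Y_3$ be a center of the grandchild, and put

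$$
e=x_3-x_2,\qquad\gamma=-Q[u]-2Q[u,e].
$$

Every $Y$ in the grandchild satisfies $|Q[u,x-x_3]|\le\tau$ and $B\cdot M(Y,x_2)\le4\tau$ by Lemma 1(i). It also satisfies

$$
Q\cdot M(Y,x_2)+2Q[u,x-x_2]+Q[u]=Q\cdot M(Y,x_1)\le17\tau.
$$

Together these give

$$
N\cdot M(Y,x_2)\le\gamma+27\tau.\tag{16}
$$

If $\gamma\le72\tau$, then $\beta_t(Q)\le99\tau\le1/\Gamma$ at the depth $t$ of the grandchild. With Lemma 4(B), this shows that the unscaled $Q$ gives a $\Gamma$-answer.

Suppose that $\gamma>72\tau$. Taking $Y=Y_3$ in (16) gives $Q[e]\le\gamma+27\tau$. By (15),

$$
Q[u+e/2]=\tfrac12Q[u]-\tfrac12\gamma+\tfrac14Q[e]\le16\tau-\tfrac14\gamma<-2\tau.
$$

Put $d=\frac12(u+e/2)=\frac12\big(\frac{x_2+x_3}2-x_1\big)$. Then $d\in D_{t_0}$ and $Q[d]\le-\tau/2$. If the energy has risen by at most $\eta^2$ in this round, (13) gives $H[d]\le\eta^2$, and (14) holds.

Whenever (14) holds, we append $(Q/|Q[d]|,\ N/|Q[d]|,\ d)$ to the chain and update $H$. By Lemma 3 this happens at most $r$ times. While $H$ is unchanged, at most $2\rho^2/\eta^2$ rounds can raise the energy by more than $\eta^2$. So there are at most $(r+1)(2\rho^2/\eta^2+1)$ rounds. By Lemma 2, the cost of each is bounded in terms of $r$ and $\Gamma$. $\square$

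## 4. A Spatial Branch-and-Bound Algorithm

By (8), Lemma 5 with $\Gamma>1/\varepsilon$ already solves (3), but its node bound is exponential in a power of $1/\varepsilon$. We use the lemma only with a constant $\Gamma$, and obtain stronger answers by choosing the requests carefully.

The idea is as follows. Suppose that $L$ chains of length $j$ have been found on successive parts of a path. We form a request from their end depths, with weights that decrease geometrically toward the root, and add older entries of still smaller weight. An answer that selects one of the end depths extends the corresponding chain. An answer that selects an older entry is stronger by a factor exponential in $L$. Since chains have length at most $r$, the second outcome must occur regularly.

Fix integers $L_1,\dots,L_r>6r+8$, and put $\mu_j=L_j/(6r+8)$. The bookkeeping is done by *controllers*. Each has a *strength* $\sigma$ and $r$ *successors*, the $j$th of which has strength $\sigma^{\mu_j}$. The *first* controller has strength $\sigma_0$. Successors are created only when needed.

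A controller stores a depth, called its *clock* and initially $0$, and lists $\mathcal L_1,\dots,\mathcal L_r$, initially empty. A *record* in $\mathcal L_j$ is a $\sigma$-chain of length $j$ with a start depth $a$ and an end depth $b\ge a$ such that

$$
d_i\in D_a,\qquad\|N_i\|_b\le\sigma^{-(3r+3)},\qquad i=1,\dots,j.\tag{17}
$$

The list $\mathcal L_j$ is *full* if it has $L_j$ records. The request of a controller is defined as follows.

- **(R1)** If no list is full, the request has the single entry (clock, $1$).
- **(R2)** If $\mathcal L_j$ is full, put $L=L_j$. Let $b_1,\dots,b_L$ be the end depths of its records, and let $b_0$ be the clock of the $j$th successor. The request consists of the entries $(b_l,\sigma^{(l-L)/2})$ for $l=1,\dots,L$, and the entries of that successor's request with their weights multiplied by $\sigma^{-L/2}$.

A controller handles a $\sigma^{3r+4}$-answer $(Q,(s,p),d)$ at depth $t$ as follows.

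- **(H1)** If the entry $(s,p)$ came from the $j$th successor, empty $\mathcal L_j$ and pass the answer to that successor.
- **(H2)** Otherwise put $G=Q/|Q[d]|$. Let $s'=s$ under (R1). Under (R2), let $s'=b_{l-1}$, where $l$ is the index of the selected entry. Choose a reduced majorant $N=G+2B$ with $\|N\|_{s'}\le\sigma$, and apply $\mathrm{Split}(B,\sigma^{-(3r+3)}/4)$. Then, in each child:
  - under (R1), add the chain $(G,N,d)$ to $\mathcal L_1$, with start depth $s$ and end depth $t+1$;
  - under (R2), append $(G,N,d)$ to the $l$th record, change its end depth to $t+1$, move it to $\mathcal L_{j+1}$, and empty $\mathcal L_j$.

> **Algorithm 1.** A spatial branch-and-bound algorithm for (3).
>
> *Require:* the system (3), the tolerance $\varepsilon$, and $r,L_1,\dots,L_r$.
>
> Every child inherits a copy of its parent's state. Discard a node when its relaxation is empty. Stop as soon as an $\varepsilon$-feasible point is found.
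>
> 1. **while** an open node exists **do**
> 2. &emsp; Apply Lemma 5, with $\Gamma=\sigma_0^{3r+4}$, to the request of the first controller.
> 3. &emsp; On each resulting path, give the answer to the first controller. Apply (H1) until some controller applies (H2).
> 4. &emsp; In each child, set the clock of every controller that handled the answer to the new depth.
> 5. **end while**
> 6. Report that (3) is infeasible.

**Lemma 6.** *Algorithm 1 is well defined. Every answer received by a controller of strength $\sigma$ is a $\sigma^{3r+4}$-answer to its request, and (H2) never occurs when $\mathcal L_r$ is full.*

*Proof.* We argue by induction along a path. Handling an answer adds at most one record, and a full list is emptied by the next answer. So at most one list of a controller is full. When a record enters $\mathcal L_j$, the lists $\mathcal L_1,\dots,\mathcal L_{j-1}$ are left empty and the clock is set to the record's end depth. In particular, every request contains the entry (clock, $1$).

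When an answer is passed to the $j$th successor, the lists $\mathcal L_1,\dots,\mathcal L_j$ are left empty and the two clocks are set to the same value. It follows that the records in $\mathcal L_j$ satisfy

$$
b_0\le a_1\le b_1\le a_2\le b_2\le\cdots.\tag{18}
$$

Consider (H1), and let $\mathcal C$ and $\mathcal C'$ be the requests of the controller and its successor. The maximum defining $\|Q\|_{\mathcal C}$ is attained at an entry from $\mathcal C'$, so $\|Q\|_{\mathcal C'}=\sigma^{L_j/2}\|Q\|_{\mathcal C}$. Hence (6) holds for $\mathcal C'$, and (7) holds for $\mathcal C'$ with $\Gamma=\sigma^{L_j/2}=(\sigma^{\mu_j})^{3r+4}$, as required.

Consider (H2). By (6), $\beta_s(G)\le16r$. Under (R2), the request contains $b_{l-1}$ with weight $p\sigma^{-1/2}$, and this includes the case $l=1$. Under either rule, therefore,

$$
\beta_{s'}(G)\le16r\sqrt\sigma\le\sigma/2,
$$

so $N$ exists. By (7), $\beta_t(G)\le16r\sigma^{-(3r+4)}\le\frac12\sigma^{-(3r+3)}$. After the split,

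$$
\|N\|_{t+1}\le\beta_t(G)+2\|B\|_{t+1}\le\sigma^{-(3r+3)}.
$$

Since $d\in D_s\subseteq D_{s'}$, we also have $N[d]\le\sigma$. Under (R1) we have thus obtained a record.

Under (R2), the vectors $d_i$ of the $l$th record lie in $D_{s'}$ by (18), so $N[d_i]\le\sigma$. Moreover $d\in D_{b_l}$, so (17) gives $N_i[d]\le\sigma^{-(3r+3)}$. The extended sequence is therefore a record of length $j+1$. By Lemma 3, $j<r$. $\square$

**Theorem 1.** *Assume that (2) holds and that the Lagrangian index is at most $r$. For every $\delta\in(0,1]$, the integers $L_j$ can be chosen so that Algorithm 1 finds an $\varepsilon$-feasible point of (3), or proves that (3) is infeasible, within*

$$
N_\varepsilon\le\exp\big(C\ln^{1+\delta}(1/\varepsilon)\big)\tag{19}
$$

*nodes, where $C$ depends only on $r$ and $\delta$. For $r=1$, a choice of $L_1$ depending on $\varepsilon$ gives $N_\varepsilon\le\varepsilon^{-C}$ with an absolute constant $C$.*

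*In both cases each node requires at most $C\varepsilon^{-2}$ convex problems, of size polynomial in the size of (3) and in $\ln(1/\varepsilon)$.*

*Proof.* No split loses a solution of (3), so the output is correct. It remains to bound the cost of an arbitrary finite path. Define

$$
W_0=1,\qquad W_j=L_jW_{j-1}+1,\qquad W=W_1+\dots+W_r.
$$

For a controller $\kappa$, let $A(\kappa)$ be the number of answers it receives on the path, let $\ell(\kappa)$ be the logarithm of its strength, and let $\kappa_1,\dots,\kappa_r$ be its successors.

Each record in $\mathcal L_j$ accounts for $W_{j-1}$ received answers. Each answer passed to $\kappa_j$ accounts for $W_j$ of them. The records still stored account for at most $W$. Hence

$$
A(\kappa)\le W+\sum_{j=1}^rW_jA(\kappa_j).\tag{20}
$$

By (8) and Lemma 6, $A(\kappa)=0$ whenever $\ell(\kappa)>\Lambda$.

Choose successively $L_j=\big\lceil\big(4r(6r+8)^2W_{j-1}\big)^{1/\delta}\big\rceil$. Since $\mu_j\le W_j\le2L_jW_{j-1}$,

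$$
\sum_j\mu_j^{-\delta}\le\sum_jW_j\mu_j^{-1-\delta}\le\frac12.\tag{21}
$$

Expand (20) repeatedly. Only descendants $\kappa'$ with $\ell(\kappa')\le\Lambda$ contribute, and each contribution may be multiplied by $(\Lambda/\ell(\kappa'))^{1+\delta}\ge1$. As $\ell(\kappa_j)=\mu_j\ell(\kappa)$, we get

$$
A(\kappa)\le W\Big(\frac{\Lambda}{\ell(\kappa)}\Big)^{1+\delta}\sum_{k\ge0}\Big(\sum_jW_j\mu_j^{-1-\delta}\Big)^k\le2W\Big(\frac{\Lambda}{\ell(\kappa)}\Big)^{1+\delta}.\tag{22}
$$

In particular, Lemma 5 is called at most $2W\Lambda^{1+\delta}+1$ times on the path. Each call has cost at most $c(r,\sigma_0^{3r+4})$.

By Lemma 2, a split in (H2) has at most $\big(1+\sqrt{4r\sigma^{3r+4}}\big)^r\le\sigma^{4r^2}$ children. By (21) and (22), these splits have total cost at most

$$
\sum_\kappa4r^2\ell(\kappa)A(\kappa)\le8r^2W\Lambda^{1+\delta}\sum_\kappa\ell(\kappa)^{-\delta}\le16r^2W\Lambda^{1+\delta}.
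$$

Every path therefore has cost at most

$$
C_rW\Lambda^{1+\delta},\tag{23}
$$

where $C_r$ depends only on $r$. Since $W$ depends only on $r$ and $\delta$, the tree is finite and (19) holds.

For $r=1$, take $L_1=\lfloor14\Lambda\rfloor+1$. Then $\mu_1>\Lambda$, so the successor of the first controller receives nothing. By (20), the first controller receives at most $L_1+1$ answers. Every path has cost $O(\Lambda)$, and $N_\varepsilon\le\varepsilon^{-C}$.

Finally, the depth of the tree and the length of every request are polynomial in $\Lambda$. At most $r+1$ rounds of Lemma 5 begin at any one node, because a round that neither splits nor ends the path extends a chain. Lemma 4 now gives the bound on the work per node. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1, and with the same bounds up to the value of $C$, one either proves that (1) is infeasible or finds an $\varepsilon$-optimal solution together with a certified lower bound.*

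*Proof.* Run Algorithm 1 with tolerance $\varepsilon/2$ and with $f_0-v$ in place of $f_0$. Its analysis does not use the constant terms. If it reports infeasibility for $v=1$, then (1) is infeasible. Otherwise, bisection on $[-1,1]$ takes $O(\Lambda)$ runs. It yields a lower bound $v_-$ on the optimal value, a number $v_+\le v_-+\varepsilon/2$, and an $\varepsilon/2$-feasible point with $f_0(x)\le v_++\varepsilon/2$. $\square$

*Remark 1.* The choice of $L_j$ gives $\ln W=O_r(\delta^{-r})$. For small $\varepsilon$, taking $\delta=(\ln\Lambda)^{-1/(r+1)}$ in (23) yields

$$
\ln N_\varepsilon\le\ln(1/\varepsilon)\cdot\exp\Big(O_r\big((\ln\ln(1/\varepsilon))^{r/(r+1)}\big)\Big).
$$

*Remark 2.* The index need not be known in advance. The proofs use it only for explicitly computed combinations of the $Q_i$. One may start with $r=1$ and restart with $r+1$ whenever such a combination has more than $r$ negative eigenvalues.

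## 5. Examples

Rescaling the data to meet (2) does not change the Lagrangian index, so the first two examples are stated without it.

**Example 1.** Let $Q_i=I-kv_iv_i^T$, where the $v_i$ are arbitrary unit vectors and $k\ge2$ is an integer. A convex combination has the form $I-kV$ with $V\succeq0$ and $\operatorname{trace}V=1$. Hence the index is at most $k-1$.

Now take $k=2$, and let the $v_i$ be the coordinate vectors. Suppose that all the $Q_i$ are positive semidefinite on a subspace with orthogonal projector $\Pi$. Then $0\le Q_i[\Pi v_i]=\Pi_{ii}-2\Pi_{ii}^2$, so the subspace has dimension at most $n/2$. Any fixed set of branching directions that removes the nonconvexity thus has at least $n/2$ members, and the usual grid bound has exponent at least $n/4$. Theorem 1 gives an absolute exponent.

**Example 2.** Let $g$ be a cubic Lorentzian polynomial, such as the basis generating polynomial of a matroid of rank three. Every nonnegative combination of its partial derivatives is a quadratic form with at most one positive eigenvalue [13]. So a linear objective with any number of constraints $\partial_ig(x)\ge a^Tx+b$ gives index at most one, and the polynomial bound applies.

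**Example 3.** It is not enough that each matrix separately has few negative eigenvalues. Given a 3-CNF formula, impose $(1-x_j^2)/4\le0$ on $[-1,1]^n$. For each clause, require the sum of its three literals $\pm x_j$ to be at least $-1$. A satisfying assignment is feasible. Conversely, a $1/8$-feasible point has $|x_j|\ge1/\sqrt2$ for all $j$, so its signs satisfy the formula. Each matrix here has one negative eigenvalue, yet the problem is NP-hard at a constant tolerance. Its Lagrangian index is $n$.

## 6. Conclusion

For quadratic programs scaled as in (2), the size of a spatial branch-and-bound tree can be bounded in terms of the Lagrangian index and the tolerance alone. No common low-dimensional subspace of negative directions is needed. The bound is polynomial in $1/\varepsilon$ for index one. For every fixed index it is $\exp(\ln^{1+o(1)}(1/\varepsilon))$, and we do not claim a polynomial bound when $r\ge2$. The constants are far too large for direct use, and we have not analyzed bit complexity.
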